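\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gm}{\textsf{GaussMark}}
\newcommand{\sm}{\textsf{SplitMark}}

\title{SplitMark: Random Data Splits Watermark Accurate\\
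Learners of Smooth, High-Dimensional Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural watermarks such as \gm{} add secret noise to the weights of a language model. The noise changes the model, and it is absent from models that other people train. We show that the sampling noise of the training data can take its place. Our scheme, \sm{}, pairs up $2n$ human documents, releases a random member of each pair for training, and withholds the other. It alters no document, weight or sampler, and it controls false positives for every text that is independent of the split.

Our main theorem gives one detector for \emph{all} learning algorithms that see only the released half. It assumes that human text comes from a model, of any architecture, whose weights carry Gaussian uncertainty that is spread over many distinguishable languages and is resolved by the corpus to bounded precision $K$. The detector knows this prior and need not be efficient. If a learner's squared Hellinger error is at most $\eps$, a small fraction of the spread, then a text of length $O(K\eps^{-1}\log(1/\alpha\beta))$ is detected with error rates $\alpha$ and $\beta$. In a logistic model with a power-law spectrum, for fixed error rates and errors of the order of its scaling law, no watermark of the same quality does better by more than a constant factor.

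For regular models with $d$ parameters and a continuous prior we find the exact answer, as $n\to\infty$ and then $d\to\infty$. On $T$ generated documents, a version of the \gm{} statistic has power $\Phi(\sqrt{Td/(2n)}-\Phi^{-1}(1-\alpha))$ against every learner with error $o(d^2/n)$. No valid test does better against maximum likelihood, and a learner allowed error much larger than $d^2/n$ can escape.
\end{abstract}

\section{Introduction}

As language models improve, their output becomes harder to tell from human writing. Watermarking responds by making the output depend on a random key, so that an accusation can be backed by a valid $p$-value. Most schemes put the key in the sampler \cite{kgw,kth,cgz}. Block, Rakhlin and Sekhari \cite{gaussmark} put it in the weights. Their scheme, \gm{}, adds a Gaussian vector to the parameters and tests whether that vector is aligned with the gradient of the log-likelihood of a text. Generation is as fast as before, and the mark travels with the model.

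That work leaves the optimal structural watermark as an open problem, and it identifies three obstacles. The perturbed model has no guarantee of being distortion-free. Detection needs the weights of the model. Finally, an adversary with enough resources can train a model that was never marked. The last obstacle seems to apply to every watermark, since it removes the cooperation of the trainer.

In this work we observe that a trained model already contains noise of the kind that \gm{} adds. Its weights differ from those of the language by an estimation error, which is determined by the documents that happened to be in the training set. If the documents are chosen by coin flips, this error is keyed. Training randomness has been used as a key before, with valid $p$-values and empirical success \cite{palimpsest}. The question we address is whether it \emph{must} show up in generated text. A learner may add noise, round its weights, distill itself, or be designed to defeat the detector. We prove that, under the conditions below, an accurate learner cannot hide in any of these ways. Our contributions are as follows.

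\begin{itemize}
\item In Section~\ref{sec:scheme} we introduce \sm{}. The training set it releases is an ordinary i.i.d.\ sample, and its test is valid with no assumption on the language. The detector never sees the trained model. The price is that half of the corpus is withheld.
\item In Section~\ref{sec:general} we prove a non-asymptotic power guarantee for one detector against all accurate learners that see only the released half. The language may have any architecture. We assume a Gaussian-smoothed prior known to the detector, together with a sharpness and a spread condition. This detector is not efficient in general.
\item In Section~\ref{sec:softmax} we verify these conditions for a logistic model with a power-law spectrum. For learners that follow its scaling law, and for fixed error rates, the detection length is within a constant factor of what \emph{any} watermark of the same quality can achieve.
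\item In Section~\ref{sec:regular} we determine the asymptotic minimax power for regular models with many parameters. It is attained by an explicit gradient statistic that does not use the prior. The required length is $2(\tau_\alpha+\tau_\beta)^2\,n/d$, where $\tau_\alpha=\Phi^{-1}(1-\alpha)$, so it is set by the amount of training data per parameter.
\end{itemize}
All results are theoretical, and the proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setup and Prerequisites}

We first describe the language and the learner, and then the testing problem.

\subsection{Languages and Learners}

A \emph{document} is an element of a standard Borel space $\cY$, for example a prompt together with a response. Human documents are drawn independently from a \emph{language} $p_\theta$, where $\theta\in\R^d$ is drawn once from a prior. The prior describes what is known about the language before the corpus is collected. All densities $p_\theta$, including the conditional ones below, are positive and jointly measurable in their arguments.

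A \emph{learner} is any measurable randomized map from a training set $S\in\cY^n$ to a generative model $q$. It may know the prior and the detector, it has unlimited computing power, and $q$ need not belong to the family $\{p_\theta\}$. Any post-processing that uses no further information about $\theta$ counts as part of the learner.

We measure error by the Hellinger distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Since $h^2(P,Q)\le\KL(P\|Q)$, a bound on the excess cross-entropy of $q$ implies the same bound on $h^2(p_\theta,q)$.

A \emph{text} $y=(y_1,\dots,y_T)$ is generated by $q$ in $T$ steps. A step may be one token of a long response or one whole document. For two models we write
\[
\bar h^2(p,q)=\frac1T\sum_{t=1}^T h^2\big(p(\cdot\mid y_{<t}),\,q(\cdot\mid y_{<t})\big)
\]
for their average distance along the text. When the steps are independent documents, $\bar h=h$.

\subsection{Hypothesis Testing}

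A curator holds a \emph{pool} $\cZ=(z_i^+,z_i^-)_{i\le n}$ of $2n$ independent human documents and a \emph{key} $\xi$, which is uniform on $\{\pm1\}^n$ and independent of $(\theta,\cZ)$. The released and withheld halves are
\[
S=(z_i^{\xi_i})_{i\le n},\qquad S'=(z_i^{-\xi_i})_{i\le n}.
\]
Following \cite{gaussmark}, detection is a test of independence:
\begin{align*}
\mathbf{H_0}&:\quad\text{given the pool, the text $y$ is independent of $\xi$;}\\
\mathbf{H_A}&:\quad\text{$y$ was generated by an accurate model learned from $S$.}
\end{align*}
Both hypotheses are composite. The null includes writers whose style is far from $p_\theta$, writers who know $\theta$ exactly, and the authors of the pool itself.

\begin{definition}
A randomized test with input $(\cZ,\xi,y)$ has \emph{level} $\alpha$ if, for every fixed pool and text, it rejects with probability at most $\alpha$ over $\xi$ and its own coins. Its \emph{power} against a learner is its probability of rejecting when $\theta$, the pool, the key, the model and the text are all generated as above.
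\end{definition}

\paragraph{Additional Notation.} We write $\gamma$ for the standard Gaussian measure on $\R^d$, $\Phi$ for the standard normal distribution function, and $\tau_\alpha=\Phi^{-1}(1-\alpha)$. For differentiable models, $s_\theta=\nabla_\theta\log p_\theta$ is the score of a document and $F(\theta)=\E_{p_\theta}[s_\theta s_\theta^\top]$ is the Fisher information.

\section{Watermarking Scheme: \sm{}}\label{sec:scheme}

The scheme consists of Algorithms~\ref{alg:gen} and~\ref{alg:det}. Given $\theta$, the released half is an i.i.d.\ sample of size $n$. The trained weights therefore have exactly the law that they would have after ordinary training on $n$ documents.

\begin{algorithm}[ht]
\caption{\sm\textsf{.Generate}}\label{alg:gen}
\begin{algorithmic}[1]
\State \textbf{Input} a pool $\cZ=(z_i^+,z_i^-)_{i\le n}$.
\State \textbf{Sample} $\xi$ uniformly from $\{\pm1\}^n$.
\State \textbf{Release} $S=(z_i^{\xi_i})_{i\le n}$ for training and withhold the rest.
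\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\sm\textsf{.Detect}}\label{alg:det}
\begin{algorithmic}[1]
\State \textbf{Input} the pool $\cZ$, the key $\xi$, a text $y$, and a level $\alpha$.
\State \textbf{Choose}, without looking at $\xi$, a scoring function $\ell:\cY\to\R$.
\State \textbf{Set} $a_i=\ell(z_i^+)-\ell(z_i^-)$. If $a=0$, stop without rejecting.
\State \textbf{Evaluate}
\[
\psi=\frac{\ip{\xi}{a}}{\|a\|_2},\qquad
\hat p=\min\Big\{e^{-\max(\psi,0)^2/2},\ 1-\Phi(\psi)+\frac{\|a\|_3^3}{\|a\|_2^3}\Big\}.
\]
\State \textbf{Reject} the null if $\hat p\le\alpha$.
\end{algorithmic}
\end{algorithm}

The scoring function measures how much a document has in common with the text. The simplest choice is the \emph{gradient score}. Let $\tilde\theta$ be the maximum likelihood estimate on the whole pool, and for a text of $T$ documents put
\begin{equation}\label{eq:gradient}
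\ell(z)=s_{\tilde\theta}(z)^\top F(\tilde\theta)^{-1}\sum_{t=1}^T s_{\tilde\theta}(y_t).
\end{equation}
Then $\psi$ is the \gm{} statistic for the base model $\tilde\theta$ and the weight noise $F(\tilde\theta)^{-1}\sum_i\xi_i\big(s_{\tilde\theta}(z_i^+)-s_{\tilde\theta}(z_i^-)\big)$, normalized by its standard deviation under the null.

As an example, let $p_\theta=\cN(\theta,I_d)$ and let the learner use the mean $\hat\theta$ of $S$. Then
\[
\hat\theta=\tilde\theta+\frac1{2n}\sum_{i=1}^n\xi_i(z_i^+-z_i^-),
\]
and the last term is close to $\cN(0,I_d/(2n))$. Training on half of the pool applies \gm{} with variance $1/(2n)$ to the model trained on all of it.

\paragraph{Practical Implementation.} The detector \eqref{eq:gradient} fits one reference model to the pool and then uses only its gradients and Fisher information. The same reference model serves against every learner.

\subsection{Motivation}

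The learner in the example cannot subtract the noise, because it does not know $\tilde\theta$. For a nonlinear language and an arbitrary learner there is no comparable formula for the model, and we argue differently.

An accurate text reveals something about the language: it confines $\theta$ to a set $A$ of small prior mass. Move each point of $A$ a short distance toward the bulk of the prior, along an optimal transport map. This increases prior mass by a large factor. However, the learner knows only $S$, and given $S$ the true $\theta$ is a typical draw from the posterior. No map chosen on the basis of $S$ can increase the \emph{posterior} mass around a typical draw by much. The move must therefore lower the likelihood of $S$.

The withheld half played no part in choosing the move, so its likelihood hardly changes. Unlearning the text thus hurts the released documents more than the withheld ones. We take $\ell(z)$ to be the loss of log-likelihood on $z$, and the difference between the two halves is then $\ip{\xi}{a}$.

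The detector does not know $\theta$. It uses a draw from the posterior given the whole pool, which has the same joint law with everything observed and does not involve the key.

\subsection{Theoretical Analysis}

Validity holds for every choice of the scoring function.

\begin{proposition}\label{prop:level}
Algorithm~\ref{alg:det} has level $\alpha$.
\end{proposition}

Before turning to power, we record a limit on every watermark that is embedded in a model. It is the usual two-point bound (cf.\ \cite{sadasivan,chakraborty}).

\begin{proposition}\label{prop:limit}
Let a scheme produce a model $q$ from the pool and an independent key of any kind, and let its test have level $\alpha$ over the key for every pool and text. Its power on $T$ independent documents from $q$ is at most
\[
\alpha+\sqrt{T\eps}+\Pr\big(h^2(p_\theta,q)>\eps\big)\qquad\text{for every }\eps>0.
\]
\end{proposition}

A model with error $\eps$ therefore needs on the order of $1/\eps$ documents to be detected, however it is marked.

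\subsubsection{Arbitrary Architectures}\label{sec:general}

Some uncertainty about the language is necessary, since a learner that knows $\theta$ can ignore its data. We use the assumption of smoothed analysis.

\begin{assumption}[Smoothed prior]\label{ass:smooth}
$\theta=b+\Sigma^{1/2}x$, where $\Sigma\succeq0$ is fixed, $b$ has an arbitrary law, and $x\sim\gamma$ is independent of $b$.
\end{assumption}

The covariance $\Sigma$ may be singular, and it may be as small as the learner's own estimation error. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:smooth} holds. Let $\alpha,\beta\in(0,1)$, $K\ge1$ and $\eps>0$, and put
\[
L=\log\frac{3}{\alpha\beta},\qquad k=3000KL,\qquad T\ge \frac{2k}{\eps}.
\]
Consider the following three events.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Sharpness.} For all $\|u\|\le\sqrt{L/K}$, with $\theta'=\theta+\Sigma^{1/2}u$,
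\[
\sum_{z\in\cZ}\log^2\frac{p_\theta(z)}{p_{\theta'}(z)}\le K\|u\|^2
\qquad\text{and}\qquad
n\,h^2(p_\theta,p_{\theta'})\le K\|u\|^2.
\]
\item \emph{Spread.} $\gamma\{x':\ \bar h^2(p_\theta,p_{b+\Sigma^{1/2}x'})<100\eps\}\le e^{-k}$.
\item \emph{Accuracy.} $\bar h^2(p_\theta,q)\le\eps$.
\end{enumerate}
There is a rule for choosing $\ell$ in Algorithm~\ref{alg:det}, depending only on the family $\{p_\theta\}$, the prior in Assumption~\ref{ass:smooth}, $K$ and $L$, whose power against every learner is at least
\[
\Pr\big(\textup{(i), (ii) and (iii) hold}\big)-\beta.
\]
\end{theorem}

The theorem requires no linearity, convexity or differentiability. When the steps are independent documents, (i) and (ii) concern only the language and the pool, and accuracy is all that is asked of the learner.

For a continuously differentiable model, (i) holds if the matrices $\Sigma^{1/2}\big(\sum_{z\in\cZ}s_{\theta'}(z)s_{\theta'}(z)^\top\big)\Sigma^{1/2}$ and $n\Sigma^{1/2}F(\theta')\Sigma^{1/2}$ have norm at most $K$ on the stated ball. Thus $K$ compares the precision of the corpus with that of the prior, in the best-resolved direction. Condition (ii) says that redrawing the Gaussian part of the weights, which is a perturbation of the \gm{} type, almost always causes a much larger error than the learner's.

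To see the scale, let the steps be independent documents, let $\Sigma=\sigma^2I_d$, and suppose that (i) holds with $K=n\sigma^2\lambda$. Suppose also that $\|\theta-\theta'\|^2\ge\sigma^2d/2$ implies $h^2(p_\theta,p_{\theta'})\ge\lambda\sigma^2d/(2\kappa)$, so that $\kappa$ is a condition number. A ball of squared radius $d/2$ has Gaussian measure at most $e^{-d/16}$. Hence (ii) holds with $\eps=\lambda\sigma^2d/(200\kappa)$ once $d\ge16k$, and the required length is
\[
T=O\Big(\kappa\cdot\frac nd\cdot\log\frac1{\alpha\beta}\Big).
\]

The theorem is a consequence of a statement that does not refer to a model $q$ at all.

\begin{proposition}\label{prop:knowledge}
Suppose Assumption~\ref{ass:smooth} holds, and let $K$ and $L$ be as above. Let $A(b,y)\subset\R^d$ be a jointly measurable family of sets with $\gamma(A(b,y))\le e^{-2704KL}$. There is a rule for choosing $\ell$ such that, for every randomized map from $S$ to a text $y$, Algorithm~\ref{alg:det} rejects with probability at least
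\[
\Pr\big(\textup{(i) holds and }x\in A(b,y)\big)-2e^{-L}.
\]
\end{proposition}

One may take $A(b,y)$ to be the set of languages in which $y$ is a correct answer. The proposition then applies to greedy decoding, search, editing and paraphrase alike. They must use no information about $\theta$ beyond $S$, and the final text must be correct in a way that was sufficiently unlikely a priori.

\subsubsection{Linear Softmax Model}\label{sec:softmax}

We now verify the conditions in a concrete case. We take the linear softmax model of \cite{gaussmark} with two tokens, and give it the power-law spectrum used in theories of neural scaling \cite{maloney,bahri}.

\begin{definition}[Power-law language]\label{def:power}
Let $\nu>1$, $d\ge2n$ and $\theta\sim\cN(0,I_d)$. A document is a pair $(g,v)$. The prompt embedding is $g\sim\cN(0,\Lambda)$ with $\Lambda=\mathrm{diag}(j^{-\nu})_{j\le d}$, and the token $v\in\{\pm1\}$ has probability $1/(1+e^{-v\ip{\theta}{g}})$.
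\end{definition}

\begin{corollary}\label{cor:power}
For the power-law language there are $c\in(0,1]$ and $C$, depending only on $\nu$ and $\beta$, with the following property. Let $m$ be an integer with $(CnL)^{1/(1+\nu)}\le m\le n^{1/\nu}$. On $T\ge CLn/m$ independent documents, one level-$\alpha$ detector has power at least $1-4\beta$ against every learner with
\[
\Pr\big(h^2(p_\theta,q)>c\,m^{1-\nu}\big)\le\beta.
\]
In particular, let $B\ge1$ and $\eps_n=B\,n^{-(1-1/\nu)}$. For large $n$, all learners with $\Pr(h^2(p_\theta,q)>\eps_n)\le\beta$ are detected with that power from $O(L/\eps_n)$ documents, where the constant depends only on $\nu,\beta,B$. Such learners exist once $B$ is large enough in terms of $\nu$ and $\beta$.
\end{corollary}

Here $m^{1-\nu}$ is the order of the error of a model that has learned the first $m$ features, so $n/m$ is again the amount of data per learned parameter. By Proposition~\ref{prop:limit}, every watermarked model with error $\eps_n$ needs $\Omega(1/\eps_n)$ documents, for fixed small $\alpha$ and $\beta$. In this model, a structural watermark that keeps the error of order $\eps_n$ can thus improve on the unmodified model by at most a constant factor in length.

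\subsubsection{Regular Models: The Exact Power}\label{sec:regular}

In the classical asymptotic regime the gradient score suffices, and we can find the constant.

\begin{assumption}[Regular model]\label{ass:regular}
The set $\cY$ is finite and the parameter ranges over a closed ball $\Theta\subset\R^d$. The map $\theta\mapsto p_\theta$ is injective on $\Theta$ and $C^3$ near $\Theta$, and $F(\theta)$ is nonsingular. The prior has a continuous positive density on $\Theta$.
\end{assumption}

Call a sequence of learners \emph{$(M,\delta)$-accurate} if $\Pr(h^2(p_\theta,q)>M/n)\le\delta$ for all large $n$. Maximum likelihood has error about $d/(4n)$.

\begin{theorem}\label{thm:sharp}
Fix $\alpha,\delta\in(0,1)$ and $\mu>0$. There is $c>0$, depending only on these numbers, such that the following hold for every regular model with $d\ge1/c$ and every $M\ge d$. In \textup{(a)} and \textup{(b)}, the text consists of $T=\lceil2\mu^2n/d\rceil$ independent documents.
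\begin{enumerate}[label=\textup{(\alph*)}]
\item If $M\le cd^2$, then against every $(M,\delta)$-accurate sequence of learners, Algorithm~\ref{alg:det} with the score \eqref{eq:gradient} satisfies
\[
\liminf_{n\to\infty}\ \mathrm{power}\ \ge\ \Phi(\mu-\tau_\alpha)-2\delta.
\]
\item Maximum likelihood is $(M,\delta)$-accurate, and against it every sequence of level-$\alpha$ tests satisfies
\[
\limsup_{n\to\infty}\ \mathrm{power}\ \le\ \Phi(\mu-\tau_\alpha)+\delta.
\]
\item There is an $(M,\delta)$-accurate sequence of learners against which every sequence of level-$\alpha$ tests, on texts of any length, satisfies $\limsup_n\mathrm{power}\le\alpha+d/\sqrt{8M}$.
\end{enumerate}
\end{theorem}

Power $1-\beta$ is therefore reached at
\begin{equation}\label{eq:law}
T\approx2(\tau_\alpha+\tau_\beta)^2\,\frac nd .
\end{equation}
To leading order, a learner gains nothing against this detector by multiplying the error of maximum likelihood by any factor $o(d)$. At a factor much larger than $d$ it can hide completely. Equation~\eqref{eq:law} also gives a precise form to the intuition in \cite{gaussmark} that larger models are easier to watermark: for a fixed corpus, the required length is inversely proportional to the number of parameters.

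\section{Related Works}

\paragraph{Watermarks in the weights.} The independence formulation and the gradient statistic come from \gm{} \cite{gaussmark}, whose power bounds concern linear softmax and strongly log-concave models. MarkTune \cite{marktune} and OpenStamp \cite{openstamp} improve its empirical trade-off between quality and detectability. Christ, Gunn, Malkin and Raykova \cite{cgmr} perturb the last-layer biases and prove that the mark survives changes to those biases when the attacker has Gaussian uncertainty about them. We take from them the idea of basing a guarantee on such uncertainty. All of these schemes modify a model, and they concern that model and its derivatives.

\paragraph{Training randomness as a key.} The closest work is that of Kuditipudi et al.\ \cite{palimpsest}, who use the order of the training data as a key. They prove validity and show experimentally that provenance can be established from generated text. Dataset inference \cite{maini} compares a queried model on training and withheld data. Our paired pool is the supersample of Steinke and Zakynthinou \cite{cmi}, and random inclusion is also used in privacy auditing \cite{onerun}. Dataset watermarks \cite{radioactive,hcw} alter the data instead. Randomizing the training set is thus not new. To our knowledge, the new elements here are power guarantees from generated text that hold for all accurate learners, and the matching limits.

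\paragraph{Tracing and fingerprinting.} Accurate estimates of high-dimensional means reveal who was in the sample \cite{sankararaman,buv,dssuv}. The score attack \cite{score} extends this to parametric models, and Attias et al.\ \cite{attias} extend it to convex optimization. These attacks observe a parameter estimate, whereas our detector sees only a short sample from an unknown model. The threshold $d^2/n$ in Theorem~\ref{thm:sharp} is the familiar one from tracing, and the independence used in its proof is a Bayesian form of H\'ajek's convolution theorem \cite{vdv}. For Theorem~\ref{thm:main} we replace the usual integration by parts with McCann's displacement convexity \cite{mccann}, in the manner of transport proofs of Gaussian inequalities \cite{cordero}. This gives exponential error bounds for arbitrary sets. The pairwise comparisons in that proof follow Le Cam and Birg\'e \cite{birge}, with the statistic of Suresh \cite{suresh}. Replacing the truth by a posterior draw is known as the Nishimori identity.

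\paragraph{Post-hoc detection and attacks.} Post-hoc detection is known to become harder as a model approaches the human distribution \cite{sadasivan,chakraborty}. Corollary~\ref{cor:power} attains this limit, in its setting, with a test that is valid for every author who is independent of the key. The removal attack of Zhang et al.\ \cite{sand} uses a quality oracle. An oracle for the true language would give the learner information about $\theta$ beyond $S$, which our model excludes.

\section{Discussion}

\paragraph{Advantages of \sm{}.} Relative to ordinary training on $n$ documents, the scheme has no distortion and no latency, even for an observer who holds the weights. Under our assumptions it needs no cooperation from the trainer and no access to the trained model. A single split covers every accurate model trained on the released half, including models trained in the future.

\paragraph{Limitations of \sm{}.} First, withholding half of the pool is free only when data are plentiful. Otherwise it costs the gain from doubling the training set. Second, the guarantees do not cover a learner that obtains the withheld half or has private data. Conversely, a writer who learned from the released half alone is not covered by the null. Third, our detectors know the family containing the language and see the prompts. The detector of Theorem~\ref{thm:main} also samples from a posterior and solves a transport problem, and its constants are large. Fourth, \eqref{eq:law} is proved only as $n\to\infty$ for an identifiable model, which is far from the regime of current training runs. Finally, as for \gm{}, the level is an average over keys, and a fixed key can have a different false positive rate \cite{valid}.

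\paragraph{Future Directions.} It would be useful to know whether an efficient detector achieves Theorem~\ref{thm:main} for deep networks, and how the length grows when only a small part of the training set is paired. The most direct experiment is to compute \eqref{eq:gradient} with one transformer and test text from differently designed models trained on the same split.

\appendix
\section{Theoretical Analysis}\label{app:proofs}

We begin with the level and the general limit on detection. We then prove the main theorem, and finally treat the power-law and regular models.

\subsection{Level of \sm{}}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Condition on the pool, the text and the detector's coins. Then $a$ is fixed and $\xi$ is uniform. If $a\neq0$, let $\bar F(u)=\Pr_\xi(\psi\ge u)$. Hoeffding's inequality gives $\bar F(u)\le e^{-\max(u,0)^2/2}$. The Berry--Esseen inequality for independent summands holds with a constant below one \cite{shevtsova}, and gives $\bar F(u)\le1-\Phi(u)+\|a\|_3^3/\|a\|_2^3$. Hence $\hat p\ge\bar F(\psi)$, and $\Pr(\bar F(\psi)\le\alpha)\le\alpha$.
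\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Replace the text by $T$ fresh documents from $p_\theta$. The pool and this text are jointly independent of the key, so the test rejects with probability at most $\alpha$. Given $\theta$, the pool, the key and $q$, the replacement changes the rejection probability by at most
$\mathrm{TV}(p_\theta^{\otimes T},q^{\otimes T})\le h(p_\theta^{\otimes T},q^{\otimes T})\le\sqrt T\,h(p_\theta,q)$.
Use this bound when $h^2(p_\theta,q)\le\eps$, and the bound $1$ otherwise.
\end{proof}

\subsection{Power of \sm{}}

We need two lemmas. The first concerns a bounded substitute for the log-likelihood ratio.

\begin{lemma}\label{lem:two}
Let $P,P'$ be positive densities, $\ell=\log(P/P')$ and $\chi=(P-P')/(P+P')$. Then, for every distribution $Q$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\ell\le2\chi+\ell^2/4$;
\item $\E_Pe^{\chi}\le\exp\big(3h^2(P,P')\big)$;
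\item $\E_Qe^{-\chi/10}\le\exp\big(-0.029\,h^2(P,P')+1.21\,h^2(P,Q)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\chi=\tanh(\ell/2)$. For $u\le0$, $u-\tanh u\le0$. For $u\ge0$, $u-\tanh u=\int_0^u\tanh^2v\,dv\le u^2/2$. Taking $u=\ell/2$ gives (a).

Let $\Delta=\int(P-P')^2/(P+P')$. Since $(\sqrt P+\sqrt{P'})^2/(P+P')\in[1,2]$, we have $h^2(P,P')\le\Delta\le2h^2(P,P')$. The sum of $\E_P\chi$ and $\E_{P'}\chi$ is zero and their difference is $\Delta$, so $\E_P\chi=\Delta/2$. Also $\E_P\chi^2\le\Delta$ and $|\chi|\le1$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ now gives (b).

For (c), let $\eta=h(P,Q)$. The triangle inequality gives $\|\chi\sqrt Q\|_2\le\sqrt\Delta+\eta$. By Cauchy--Schwarz,
\[
|\E_Q\chi-\E_P\chi|\le\eta\,\big\|\chi(\sqrt P+\sqrt Q)\big\|_2\le2\eta\sqrt\Delta+\eta^2.
\]
Therefore
\[
\E_Qe^{-\chi/10}\le1-\frac{\Delta/2-2\eta\sqrt\Delta-\eta^2}{10}+\frac{(\sqrt\Delta+\eta)^2}{100}
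=1-0.04\Delta+0.22\,\eta\sqrt\Delta+0.11\eta^2.
\]
Finally, use $\eta\sqrt\Delta\le\Delta/20+5\eta^2$, $\Delta\ge h^2(P,P')$ and $1+u\le e^u$.
\end{proof}

The second lemma uses the following facts, due to Brenier and McCann (see \cite{mccann,villani}). Let $\rho_0,\rho_1$ be probability densities on $\R^d$ with finite second moments. There is a gradient of a convex function, $x\mapsto x+w(x)$, that pushes $\rho_0$ forward to $\rho_1$. For $\rho_0$-almost every $x$ it has a positive semidefinite derivative $J(x)$ in the sense of Alexandrov. For each $t\in[0,1]$, the image of $\rho_0$ under $x\mapsto x+tw(x)$ has a density $\rho_t$, and
\begin{equation}\label{eq:jacobian}
\rho_0(x)=\rho_t\big(x+tw(x)\big)\det\big((1-t)I+tJ(x)\big)\qquad\rho_0\text{-a.e.}
\end{equation}
The map can be chosen measurably in any parameter on which $\rho_0$ depends measurably \cite[Corollary 5.22]{villani}.

\begin{lemma}\label{lem:transport}
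Let $\gamma(A)=e^{-\kappa}>0$, and let $x\mapsto x+w(x)$ be the above map from $\gamma(\cdot\mid A)$ to $\gamma$. For $t\in(0,1)$ put
\[
G_t(x)=t\kappa+\frac{t(1-t)}2\|w(x)\|^2.
\]
Then every measurable $f\ge0$ satisfies
\[
\int_Ae^{G_t(x)}f\big(x+tw(x)\big)\,d\gamma(x)\le\int f\,d\gamma.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\gamma$, so that $\rho_0=e^\kappa\varphi\mathbf1_A$ and $\rho_1=\varphi$. Write $x_t=x+tw(x)$. Equation~\eqref{eq:jacobian} at $t=1$ gives $\varphi(x_1)\det J(x)=e^\kappa\varphi(x)$. Concavity of $\log\det$ gives $\det((1-t)I+tJ)\ge(\det J)^t$. Expanding $\|x_t\|^2$ gives
\[
\varphi(x_t)=\varphi(x)^{1-t}\varphi(x_1)^t\,e^{t(1-t)\|w(x)\|^2/2}.
\]
Together these imply $\varphi(x_t)\det((1-t)I+tJ(x))\ge e^{G_t(x)}\varphi(x)$ almost everywhere on $A$. By \eqref{eq:jacobian}, the left side equals $\rho_0(x)\varphi(x_t)/\rho_t(x_t)$. Hence
\[
\int_Ae^{G_t(x)}f(x_t)\varphi(x)\,dx
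\le\int\frac{f(x_t)\varphi(x_t)}{\rho_t(x_t)}\,\rho_0(x)\,dx
=\int_{\{\rho_t>0\}}f\varphi\le\int f\,d\gamma.\qedhere
\]
\end{proof}

\subsubsection{Arbitrary Architectures}

\begin{proof}[Proof of Proposition~\ref{prop:knowledge}]
\textbf{Reduction to a known parameter.} We construct $\ell$ from $(b,x,y)$. The actual detector runs the same construction on a pair $(\tilde b,\tilde x)$ drawn from the conditional law of $(b,x)$ given $\cZ$. This does not use $\xi$. Given $\cZ$, the pair $(\xi,y)$ is independent of $(b,x)$, because $y$ is produced from $S$. So $(\tilde b,\tilde x,\cZ,\xi,y)$ and $(b,x,\cZ,\xi,y)$ have the same law, and it suffices to bound the rejection probability with the true $(b,x)$.

\smallskip\noindent\textbf{The scoring function.} Write $A=A(b,y)$. If $\gamma(A)=0$ or $x\notin A$, set $x'=x$. Otherwise take $w$ from Lemma~\ref{lem:transport}, and let
\[
r=\sqrt{L/K},\qquad t_j=\frac{2^{-j}}{208K}\quad(j\ge0).
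\]
Let $j$ be the least index with $t_j\|w(x)\|\le r$, and set $x'=x+t_jw(x)$. In both cases put
\[
\theta'=b+\Sigma^{1/2}x',\qquad\ell=\log(p_\theta/p_{\theta'}).
\]
In the second case we have
\begin{equation}\label{eq:gain}
G_{t_j}(x)\ge13\cdot2^jL.
\end{equation}
Indeed, if $j=0$ then $G_{t_0}(x)\ge2704KL\,t_0=13L$. If $j\ge1$, minimality gives $t_j\|w(x)\|>r/2$. Since $t_j\le1/2$, we get $G_{t_j}(x)\ge t_j\|w(x)\|^2/4\ge r^2/(16t_j)=13\cdot2^jL$.

\smallskip\noindent\textbf{The released half.} Condition on $(b,S,y)$, which fixes $A$ and $w$. The conditional density of $x$ with respect to $\gamma$ is proportional to
\[
\cL(x)=\prod_{z\in S}p_{b+\Sigma^{1/2}x}(z).
\]
If $\gamma(A)=0$, then $x\notin A$ almost surely. Otherwise, Lemma~\ref{lem:transport} with $f=\cL$ shows that
\[
R=\mathbf1_A(x)\sum_{i\ge0}2^{-i-1}e^{G_{t_i}(x)}\,\frac{\cL(x+t_iw(x))}{\cL(x)}
\]
has conditional expectation at most one. Thus $R\le e^L$ outside an event of probability $e^{-L}$. When $R\le e^L$ and $x\in A$, keep only the term $i=j$. By \eqref{eq:gain} and $(j+1)\log2\le2^jL$,
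\begin{equation}\label{eq:released}
\sum_{z\in S}\ell(z)=\log\frac{\cL(x)}{\cL(x')}\ge13\cdot2^jL-(j+1)\log2-L\ge11L.
\end{equation}

\smallskip\noindent\textbf{The withheld half.} Now condition on $(b,x,S,y)$. This fixes $\theta'$, and $S'$ is still an i.i.d.\ sample from $p_\theta$. Let $\chi=(p_\theta-p_{\theta'})/(p_\theta+p_{\theta'})$. By Lemma~\ref{lem:two}(b) and Markov's inequality, outside an event of probability $e^{-L}$,
\[
\sum_{z\in S'}\chi(z)\le3nh^2(p_\theta,p_{\theta'})+L.
\]
Since $\|x'-x\|\le r$, event (i) gives $nh^2(p_\theta,p_{\theta'})\le L$ and $\sum_{z\in\cZ}\ell(z)^2\le L$. Lemma~\ref{lem:two}(a) then yields
\begin{equation}\label{eq:withheld}
\sum_{z\in S'}\ell(z)\le2\cdot4L+L/4\le9L.
\end{equation}

\smallskip\noindent\textbf{Conclusion.} Suppose that (i) holds, $x\in A$, and neither exceptional event occurs. By \eqref{eq:released} and \eqref{eq:withheld},
\[
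\ip{\xi}{a}=\sum_{z\in S}\ell(z)-\sum_{z\in S'}\ell(z)\ge2L,
\qquad
\|a\|_2^2\le2\sum_{z\in\cZ}\ell(z)^2\le2L.
\]
So $\psi\ge\sqrt{2L}$ and $\hat p\le e^{-L}\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct the sets $A(b,y)$ by a tournament. Write $P_{x,t}=p_{b+\Sigma^{1/2}x}(\cdot\mid y_{<t})$ and define
\[
\Gamma(x,x')=\sum_{t=1}^T\frac{P_{x,t}(y_t)-P_{x',t}(y_t)}{P_{x,t}(y_t)+P_{x',t}(y_t)},
\qquad
A(b,y)=\big\{x:\ \gamma\{x':\Gamma(x,x')\le0\}\le2e^{-k}\big\}.
\]

\smallskip\noindent\textbf{The set is small.} For every pair $x,x'$, at least one of $\Gamma(x,x')$ and $\Gamma(x',x)$ is nonpositive. Integrating over $A\times A$ gives $\gamma(A)^2\le2\gamma(A)\cdot2e^{-k}$. Hence $\gamma(A)\le4e^{-k}\le e^{-2704KL}$.

\smallskip\noindent\textbf{The set contains the truth.} Condition on $(b,x,S,q)$ and fix $x'$. Applying Lemma~\ref{lem:two}(c) at each step, conditionally on the earlier steps, gives
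\[
\E\exp\Big(-\frac{\Gamma(x,x')}{10}+0.029\,T\,\bar h^2(p_\theta,p_{b+\Sigma^{1/2}x'})-1.21\,T\,\bar h^2(p_\theta,q)\Big)\le1.
\]
Call $x'$ \emph{bad} if (iii) holds, $\Gamma(x,x')\le0$, and $\bar h^2(p_\theta,p_{b+\Sigma^{1/2}x'})\ge100\eps$. In that case the exponent is at least $1.69\,T\eps\ge2k$, so each $x'$ is bad with probability at most $e^{-2k}$. By Fubini's theorem and Markov's inequality, the bad points have Gaussian measure at most $e^{-k}$, outside an event of probability $e^{-k}$.

Outside that event, if (ii) and (iii) hold, then $\gamma\{x':\Gamma(x,x')\le0\}\le2e^{-k}$, which means $x\in A(b,y)$. Proposition~\ref{prop:knowledge} now gives power at least $\Pr(\text{(i), (ii), (iii)})-e^{-k}-2e^{-L}$. Finally, $e^{-k}+2e^{-L}\le3e^{-L}\le\beta$.
\end{proof}

\subsubsection{Linear Softmax Distributions}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Write $\|u\|_\Lambda^2=u^\top\Lambda u$, and let $\varsigma(u)=1/(1+e^{-u})$. The function $\log\varsigma$ is $1$-Lipschitz, and its second derivative is at most $1/4$ in absolute value. Therefore
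\begin{equation}\label{eq:logistic}
\Big|\log\frac{p_\theta(g,v)}{p_{\theta'}(g,v)}\Big|\le|\ip{g}{\theta-\theta'}|,
\qquad
\KL(p_\theta\|p_{\theta'})\le\tfrac18\|\theta-\theta'\|_\Lambda^2.
\end{equation}
Let $\Sigma$ be the projection onto the coordinates $m<j\le2m$, and let $b=(I-\Sigma)\theta$. Assumption~\ref{ass:smooth} holds. On these coordinates $(2m)^{-\nu}\le\Lambda_{jj}\le m^{-\nu}$.

\smallskip\noindent\textbf{Sharpness.} By \eqref{eq:logistic}, the sum in (i) is at most $m^{-\nu}\|W\|_{\mathrm{op}}^2\|u\|^2$, where $W$ is a $2n\times m$ standard Gaussian matrix. The standard bound $\E\|W\|_{\mathrm{op}}\le\sqrt{2n}+\sqrt m\le3\sqrt n$ shows that $\|W\|_{\mathrm{op}}\le3\sqrt n/\beta$ with probability at least $1-\beta$. Also $nh^2(p_\theta,p_{\theta'})\le nm^{-\nu}\|u\|^2/8$. So (i) holds with probability at least $1-\beta$ for $K=9nm^{-\nu}/\beta^2\ge1$.

\smallskip\noindent\textbf{Spread.} Put $H^2=\beta^{-1}\sum_{j\ge1}j^{-\nu}$. With probability at least $1-\beta$ we have $\|\theta\|_\Lambda\le H$. Fix such a $\theta$ and any $\theta'$. With probability at least $1/2$ over $g$, both $|\ip{g}{\theta}|\le2H$ and $|\ip{g}{\theta-\theta'}|\ge\|\theta-\theta'\|_\Lambda/2$. For such $g$, the two token probabilities differ by at least $\varsigma'(2H+1)\min\{1,\|\theta-\theta'\|_\Lambda/2\}$. Since $h\ge\mathrm{TV}$ for each $g$,
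\[
h^2(p_\theta,p_{\theta'})\ge c_1\min\{1,\|\theta-\theta'\|_\Lambda^2\}
\]
for some $c_1=c_1(\nu,\beta)\in(0,1]$. For every $x$, Anderson's inequality and the chi-squared lower tail bound give
\[
\gamma\{x':\|\Sigma(x-x')\|^2<m/2\}\le\Pr(\chi^2_m<m/2)\le e^{-m/16}.
\]
Outside this set, $\|\theta-\theta'\|_\Lambda^2\ge2^{-\nu-1}m^{1-\nu}$. Hence (ii) holds with $\eps=cm^{1-\nu}$ and $c=c_12^{-\nu-1}/100$, provided that $m/16\ge3000KL$.

For $C$ large, this last condition follows from $m^{1+\nu}\ge CnL$, and $2k/\eps\le CLn/m$. Theorem~\ref{thm:main} gives power at least $1-4\beta$. The claim about $\eps_n$ follows on taking $m=\lfloor(c/B)^{1/(\nu-1)}n^{1/\nu}\rfloor$.

\smallskip\noindent\textbf{The error $\eps_n$ is attainable.} This is the standard argument of \cite{yb}. Let $N=n+1$, and let $q$ be the average of the Bayes predictive distributions after $0,1,\dots,n$ documents. Convexity and the chain rule give $\E\KL(p_\theta\|q)\le I(\theta;z_{1:N})/N$.

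Let $m_0=\lfloor N^{1/\nu}\rfloor$. Define $\theta'_j=\theta_j+\cN(0,j^\nu/N)$ for $j\le m_0$, with independent noise, and $\theta'_j=0$ otherwise. Compare $p_\theta^{\otimes N}$ with the mixture $\E p_{\theta'}^{\otimes N}$. Data processing and \eqref{eq:logistic} give
\begin{align*}
I(\theta;z_{1:N})&\le I(\theta;\theta')+N\,\E\KL(p_\theta\|p_{\theta'})\\
&\le\frac12\sum_{j\le m_0}\log(1+Nj^{-\nu})+\frac{m_0}8+\frac N8\sum_{j>m_0}j^{-\nu}=O_\nu(N^{1/\nu}).
\end{align*}
Thus $\E h^2(p_\theta,q)=O_\nu(n^{-(1-1/\nu)})$, and Markov's inequality completes the proof.
\end{proof}

\subsubsection{Regular Models}

We use two classical facts for the model of Assumption~\ref{ass:regular}. At every interior $\theta$, the maximum likelihood estimate from $N$ documents equals $\theta+N^{-1}F(\theta)^{-1}\sum_is_\theta(z_i)+o_P(N^{-1/2})$ \cite[Theorem 5.39]{vdv}. Moreover, the posterior is within $o_P(1)$ in total variation of the Gaussian centered at this estimate with covariance $(NF(\theta))^{-1}$ \cite[Theorem 10.1]{vdv}. The consistency and the uniform tests that these results require follow from injectivity on a compact set and the convergence of empirical frequencies on the finite set $\cY$. By dominated convergence, both facts also hold with $\theta$ drawn from the prior.

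\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\hat\theta$ and $\tilde\theta$ be the maximum likelihood estimates on $S$ and on $\cZ$, and write $F=F(\theta)$. Put
\[
X_n=\sqrt n\,F(\hat\theta)^{1/2}(\hat\theta-\theta),\qquad
X_n'=\frac{F^{-1/2}}{\sqrt n}\sum_{z\in S'}s_\theta(z),\qquad
\zeta_n=\frac{X_n-X_n'}{\sqrt2}.
\]
The first fact gives $X_n=n^{-1/2}F^{-1/2}\sum_{z\in S}s_\theta(z)+o_P(1)$, and hence
\begin{equation}\label{eq:gap}
\sqrt n\,F^{1/2}(\hat\theta-\tilde\theta)=\zeta_n/\sqrt2+o_P(1).
\end{equation}
A Taylor expansion gives $\sqrt n\,h(p_\theta,p_{\hat\theta})=\|X_n\|/2+o_P(1)$.

\smallskip\noindent\textbf{Part (a).} Modify the learner so that it outputs $p_{\hat\theta}$ whenever $\sqrt n\,h(p_{\hat\theta},q)>\sqrt M+\sqrt d$. The result is again a learner. By the triangle inequality, the modification occurs with probability at most $\delta+\Pr(\chi^2_d\ge4d)+o(1)$, which is at most $3\delta/2+o(1)$ for $c$ small. We analyze the modified learner, for which $\sqrt n\,h(p_{\hat\theta},q)\le2\sqrt M$ always.

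Define
\[
U_n=\sqrt n\,F(\hat\theta)^{-1/2}\,\E_qs_{\hat\theta},\qquad
Z_n=\frac{F^{-1/2}}{\sqrt T}\sum_{t=1}^T\big(s_\theta(y_t)-\E_qs_\theta\big).
\]
The coordinates of $F(\hat\theta)^{-1/2}s_{\hat\theta}$ are centered and orthonormal in $L^2(p_{\hat\theta})$. Since the probabilities $p_\theta(z)$ are bounded below, Bessel's inequality gives
\[
\|U_n\|^2\le n\sum_z\frac{(q(z)-p_{\hat\theta}(z))^2}{p_{\hat\theta}(z)}=(4+o(1))\,n\,h^2(p_{\hat\theta},q)\le16M+o(1).
\]
The vector $U_n$ is a function of $(S,q)$. Given $(S,q)$, the parameter $\theta$ follows the posterior given $S$, so by the second fact $X_n$ is asymptotically standard normal. Given $(\theta,S,q)$, the vectors $X_n'$ and $Z_n$ are independent. Both are asymptotically standard normal by the central limit theorem, because the scores are bounded and $q-p_\theta\to0$ in probability. Hence every subsequence has a further subsequence along which
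\[
(U_n,\zeta_n,Z_n)\Rightarrow(U,\zeta,Z),
\]
where $U,\zeta,Z$ are \emph{independent}, $\zeta$ and $Z$ are standard normal, and $\|U\|\le4\sqrt M$.

We next express $\psi$ in these variables. Let $\Delta_i=s_{\tilde\theta}(z_i^+)-s_{\tilde\theta}(z_i^-)$. The counts of each element of $\cY$ in $S$ and $S'$ differ by $O_P(\sqrt n)$, and $s_{\tilde\theta}-s_\theta=o_P(1)$. Therefore
\begin{equation}\label{eq:key}
\frac{F^{-1/2}}{\sqrt{2n}}\sum_i\xi_i\Delta_i=\zeta_n+o_P(1),\qquad
\frac1{2n}\sum_i\Delta_i\Delta_i^\top=F+o_P(1).
\end{equation}
A Taylor expansion gives $\E_qs_{\tilde\theta}=\E_qs_{\hat\theta}+F(\hat\theta-\tilde\theta)+o_P(n^{-1/2})$. Together with \eqref{eq:gap} and $T/n\to2\mu^2/d$, this yields
\begin{equation}\label{eq:text}
\frac{F^{-1/2}}{\sqrt{Td}}\sum_ts_{\tilde\theta}(y_t)
=\frac{Z_n}{\sqrt d}+\frac{\mu\zeta_n}{d}+\frac{\sqrt2\,\mu U_n}{d}+o_P(1).
\end{equation}
Let $V$ be the limit of the right side, which is nonzero almost surely. By \eqref{eq:key} and \eqref{eq:text}, $\psi\Rightarrow\ip{\zeta}{V}/\|V\|$. The $\Delta_i$ are bounded, so the second part of \eqref{eq:key} also gives $\|a\|_3^3/\|a\|_2^3=O_P(n^{-1/2})$. The lower limit of the power along the subsequence is thus at least $\Pr(\ip{\zeta}{V}/\|V\|>\tau_\alpha)$.

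Now let $c\to0$, so that $d\to\infty$ and $M/d^2\to0$. Then $\|V\|\to1$ in probability, and
\[
\ip{\zeta}{V}=\frac{\ip{\zeta}{Z}}{\sqrt d}+\mu\frac{\|\zeta\|^2}{d}+\frac{\sqrt2\,\mu\ip{\zeta}{U}}{d}\Rightarrow\cN(\mu,1).
\]
Here the last term has second moment at most $32\mu^2M/d^2$, by independence. The convergence is uniform over the law of $U$. For $c$ small, depending only on $(\alpha,\delta,\mu)$, the probability above is therefore at least $\Phi(\mu-\tau_\alpha)-\delta/2$. Undoing the modification of the learner proves (a).

\smallskip\noindent\textbf{Part (b).} Let $q=p_{\hat\theta}$. Since $nh^2(p_\theta,q)\Rightarrow\chi_d^2/4$ and $M\ge d$, this learner is $(M,\delta)$-accurate for $c$ small. A text drawn from $p_{\tilde\theta}^{\otimes T}$ is independent of the key given the pool, so any level-$\alpha$ test rejects it with probability at most $\alpha$. The log-likelihood ratio between the two joint laws of $(\cZ,\xi,y)$ is
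\[
\lambda_n=\sum_t\log\frac{p_{\hat\theta}(y_t)}{p_{\tilde\theta}(y_t)}.
\]
For every real $u$, the power is therefore at most $e^u\alpha+\E\max\{1-e^{u-\lambda_n},0\}$, with the expectation taken under the alternative. By \eqref{eq:gap} and a Taylor expansion,
\[
\lambda_n\Rightarrow\frac{\mu\ip{\zeta}{Z}}{\sqrt d}+\frac{\mu^2\|\zeta\|^2}{2d},
\]
and this law tends to $\cN(\mu^2/2,\mu^2)$ as $d\to\infty$. For that Gaussian and $u=\mu\tau_\alpha-\mu^2/2$, the bound equals $\Phi(\mu-\tau_\alpha)$. The integrand is bounded and continuous, so (b) follows for $c$ small.

\smallskip\noindent\textbf{Part (c).} The learner draws
\[
\vartheta\sim\cN\Big(\hat\theta,\ \frac{M}{dn}F(\hat\theta)^{-1}\Big),
\]
projects $\vartheta$ onto $\Theta$, and outputs the corresponding model. Then $nh^2(p_\theta,q)\Rightarrow(1+M/d)\chi_d^2/4$. As $M\ge d$, this limit is at least $M$ with probability at most $\Pr(\chi^2_d\ge2d)$, which is below $\delta$ for $c$ small.

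Running the same procedure with $\tilde\theta$ in place of $\hat\theta$ gives a text that is independent of the key given the pool. Given $(\cZ,\xi)$, equation \eqref{eq:gap} shows that the Kullback--Leibler divergence between the two Gaussians is $d\|\zeta_n\|^2/(4M)+o_P(1)$. By Pinsker's inequality and bounded convergence, their expected total variation distance has upper limit at most $\sqrt{d/(8M)}\,\E\|\zeta\|\le d/\sqrt{8M}$. Generating a text of any length cannot increase this distance, which proves (c).
\end{proof}

\end{document}
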